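# Limits of Scalable Equilibrium Computation in Constant-sum Influence Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Christia et al. (2021) introduced a constant-sum game in which agents advertise on the nodes of a network before opinions spread. They find its equilibrium by convex programming or by no-regret learning, and both methods return approximations. We determine the cost of removing the error. For positive initial beliefs and node values, deciding whether an agent advertises on a given node, or whether one agent ends ahead of another, is polynomial-time Turing equivalent to PosSLP, the problem that captures polynomial time with exact arithmetic. The lower bound uses a growing number of agents, but holds with unary data and average-opinion payoffs on undirected networks. For two agents, deciding who is ahead is equivalent to comparing sums of square roots.

We also prove two limits on approximation. It is P-hard when the data and the accuracy are given in binary. Unconditionally, $K$ agents using a common deterministic learning rule that ignores the names of nodes can need $\Omega(K^{1/3})$ rounds to reach accuracy $K^{-4}$.

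## 1 Introduction

Brands and political parties often compete for the same audience, whose members go on to influence one another. Many models of this competition lack pure equilibria or make them hard to find. The model of Christia et al. (2021) is an attractive exception.

There are $n$ nodes and $K\ge2$ agents. Node $i$ has a *prior* belief $s_{i,k}$ in agent $k$, with $\sum_k s_{i,k}=1$. Agent $k$ divides a budget $B_k$ into bids $b_{i,k}\ge0$, which change the beliefs to

$$z^0_{i,k}=\frac{s_{i,k}+b_{i,k}}{1+\sum_\ell b_{i,\ell}}.$$

The dynamics of Friedkin and Johnsen (1990) then run to a limit $\mathbf z^\infty$, and agent $k$ receives $u_k=\sum_i c_i z^\infty_{i,k}$. Throughout, priors, budgets and the values $c_i$ are positive rationals. The game then has a unique pure equilibrium $\mathbf b^*$. Christia et al. show that no-regret learning converges to it on average, and that convex programming computes it in polynomial time.

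How far can these guarantees be improved? The equilibrium is generally irrational, and an approximation need not answer the two most basic questions about it:

- **TARGET:** given $i$ and $k$, is $b^*_{i,k}>0$?
- **LEAD:** is $u_1(\mathbf b^*)>u_2(\mathbf b^*)$?

PosSLP asks whether a straight-line program over $+,-,\times$, starting from $1$, outputs a positive integer. Our main result is the following.

**Theorem 1.1.** *With the number of agents part of the input, TARGET and LEAD are polynomial-time Turing equivalent to PosSLP. They are PosSLP-hard under many-one reductions even when the network is undirected, $c_i=1/n$, and all numerators and denominators are written in unary.*

So a polynomial-time method for finding whom to target would simulate every polynomial-time decision procedure that uses exact rational arithmetic at unit cost (Allender et al. 2009). Under the constructive univariate radical conjecture, it would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Bürgisser and Jindal 2024).

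The two-agent case also has an exact classification. Let SSR be the problem of deciding whether a signed sum of square roots of positive integers is positive.

**Theorem 1.2.** *For two agents and binary data, LEAD is polynomial-time Turing equivalent to SSR, and TARGET Turing reduces to SSR.*

Finally, we limit how well approximation scales. In an *$\varepsilon$-equilibrium*, the agents' gains from their best deviations sum to at most $\varepsilon$. A learning rule is *label-free* if it is deterministic, shared by all agents, and ignores the names of nodes (Definition 3.1). Mirror descent from uniform bids with a common step size is an example.

**Theorem 1.3.** *The following hold even for undirected networks with $c_i=1/n$.*

*(a) Computing an $\varepsilon$-equilibrium is P-hard when $K$ is part of the input and the data and $\varepsilon$ are in binary.*

*(b) For infinitely many $K$, there is a game with $K$ agents and fewer than $K$ nodes in which no label-free rule reaches a $K^{-4}$-equilibrium in fewer than $K^{1/3}/3$ rounds. This covers the last iterate and every weighted average of iterates.*

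The main obstacle in Theorem 1.1 is that the game has no one-way wires. Agents who share a node affect each other, and every agent can bid everywhere. We represent a number as the difference between the marginal values of money of two agents. A symmetric arrangement of eight nodes cancels the linear interactions between these differences and leaves their products. The resulting multipliers have unknown gains, but a maximum principle shows that gains in the same layer agree to doubly exponential precision.

**Additional Related Work.** Algorithms for related advertising games appear in (Etesami 2021; Bastopcu, Etesami, and Başar 2023). Known hardness results concern other models: discrete diffusion (Etesami and Başar 2016), Tullock contests with heterogeneous exponents (He et al. 2024), and discrete Blotto games with player-specific values (Bichler and Ghosh 2026; Pollatos and Kontogiannis 2026). We know of no earlier lower bound within the constant-sum model studied here.

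The closest analogue of Theorem 1.1 concerns branching processes. Their extinction probabilities can be approximated in polynomial time, but comparing them with a threshold is equivalent to PosSLP (Etessami, Stewart, and Yannakakis 2012). Our upper bound follows that work's Newton-and-separation strategy.

Other borrowed ideas are the simulation of arithmetic by Taylor expansion at tiny scales (see Miltzow and Schmiermann 2021) and the cross-coupled differential multiplier (Gilbert 1968). Theorem 1.3 uses geometric weights as in (Goldschlager, Shaw, and Staples 1982) and indistinguishability as in (Angluin 1980).

## 2 Preliminaries & Plain Influence Games

**Notation.** Call $x_{i,k}=s_{i,k}+b_{i,k}$ the *mass* of agent $k$ at node $i$, and put $T_i=\sum_kx_{i,k}$. Normalize $\sum_ic_i=1$.

### The Influence Game

The network has nonnegative rational weights. The limiting beliefs are $\mathbf z^\infty_{\cdot,k}=A^T\mathbf z^0_{\cdot,k}$, where $A^T$ is the inverse of the identity plus the network's Laplacian. This inverse is nonnegative, with positive diagonal and unit row sums. Hence $\mathbf v=A\mathbf c$ is a positive probability vector, computable in polynomial time, and

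$$u_k=\sum_i v_i\frac{x_{i,k}}{T_i},\qquad \psi_{i,k}:=\frac{\partial u_k}{\partial b_{i,k}}=v_i\,h(T_i,x_{i,k}),\qquad h(T,x)=\frac{T-x}{T^2}.$$

Christia et al. allow convex payoffs $f_k$ with constant sum. Putting all belief on two agents shows that $f_k(\mathbf z)+f_\ell(\mathbf 1-\mathbf z)$ is then constant, so the $f_k$ are affine with a common linear part. Our form therefore covers the games for which they assert uniqueness.

Each $u_k$ is increasing and concave in agent $k$'s bids, so the first-order conditions give the following.

**Lemma 2.1.** *A feasible profile is an equilibrium if and only if every budget is exhausted and there are multipliers $\lambda_k$ with $\psi_{i,k}\le\lambda_k$, with equality whenever $b_{i,k}>0$.*

Let $\operatorname{gap}(\mathbf b)$ be the sum of the agents' gains from their best deviations, and put
$$\mu=\frac{\min_i v_i\cdot\min_{i,k}s_{i,k}}{(1+\sum_kB_k)^3}.$$

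**Lemma 2.2.** *If $\mathbf b^*$ is an equilibrium, then $\operatorname{gap}(\mathbf b)\ge\mu\|\mathbf b-\mathbf b^*\|_2^2$ for every feasible $\mathbf b$. In particular, $\mathbf b^*$ is unique.*

*Proof.* Put $\delta=\mathbf b-\mathbf b^*$ and $d_{i,k}=\sum_{\ell\ne k}\delta_{i,\ell}$. The game is constant-sum, so

$$\operatorname{gap}(\mathbf b)\ge\sum_k\big[u_k(\mathbf b^*_k;\mathbf b_{-k})-u_k(\mathbf b^*)\big]
=-\sum_{i,k}\psi^*_{i,k}\delta_{i,k}+\sum_{i,k}\frac{v_ix^*_{i,k}d_{i,k}^2}{(T_i^*)^2(T_i^*+d_{i,k})}.$$

The first term is nonnegative by Lemma 2.1. The second is at least $\mu\sum_{i,k} d_{i,k}^2$, and $\sum_kd_{i,k}^2=(K-2)(\sum_k\delta_{i,k})^2+\sum_k\delta_{i,k}^2$. □

Both lemmas remain valid if the priors at a node sum to less than one, with $T_i$ still the total mass.

The gap is convex and Lipschitz, and can be evaluated by concave maximization. The ellipsoid method thus finds an $\varepsilon$-equilibrium in time polynomial in the input length and $\log(1/\varepsilon)$. This is the algorithm of Christia et al.

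### Plain Games

**Definition 2.1.** A game is *plain* if its network is undirected and $c_i=1/n$.

In a plain game $A$ is symmetric, so $v_i=1/n$. Our constructions therefore work on every undirected network of the right size. In plain games we multiply the $\lambda_k$ by $n$, so that Lemma 2.1 compares them with $h$.

Put $a=1/(4K)$. In Section 3, each node has some *insiders*, whose priors are at most $a$. The other agents, its *outsiders*, split the remaining prior equally. Each outsider thus has prior at least $4a$.

**Lemma 2.3.** *Let $K\ge8$, $T,T'\ge1$ and $x,x'\in[0,4a]$. For some $\theta\in[3/4,1]$, the difference $h(T,x)-h(T',x')$ is a positive multiple of $(x'+\theta T')-(x+\theta T)$.*

*Proof.* Apply the mean value theorem with $\nabla h=-T^{-2}(1-2x/T,\,1)$. □

Since $h$ decreases in $x$, we may lower an outsider's mass to $4a$ when checking that it does not want to bid.

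### Tools

We use four published results.

1. **Poincaré–Miranda.** A continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $j$, its $j$th component is nonnegative on one of the two faces orthogonal to axis $j$ and nonpositive on the other.
2. A language decidable with polynomially many exact rational arithmetic operations and comparisons is in $\mathrm P^{\mathrm{PosSLP}}$ (Allender et al. 2009).
3. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1980).
4. Consider an existential formula over the reals in $r$ variables in total, with integer polynomials of degree at most $d\ge2$ and coefficient length $\beta$. It has a quantifier-free equivalent of degree $d^{O(r)}$ and coefficient length $\beta d^{O(r^2)}$. For fixed $r$ and $d$, this equivalent and the realizable sign patterns of the polynomials can be computed in polynomial time (Basu, Pollack, and Roy 2006, Chapters 13–14).

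## 3 Limits on Solution Methods for Multi-agent Games

We first construct the game for Theorem 1.1 and prove three auxiliary lemmas. We then prove the theorem and turn to approximation.

### Exact Equilibria

**The Circuit.** Take a PosSLP instance. Replacing its output $Z$ by $4Z-2$ preserves the answer, so assume $|Z|\ge2$. Pad the program so that its number $J$ of instructions exceeds a suitable absolute constant. Below, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero uniformly as $J\to\infty$.

We build layers $0,\dots,D$ of gates. A *cell* consists of a gate $g$ and an unordered pair $p,q$ of distinct gates in the preceding layer. Every such triple is a cell, called an *input cell* of $g$. It has a coefficient $\gamma\in\{-1,0,1\}$, which is zero unless specified. Gates in layer $0$ have value $1$. Every other gate has value $y_g=\sum\gamma y_py_q$, summed over its input cells.

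Let $N=2J$, $W=2J+4$ and $D=N+J+3$.

- Layers $0,\dots,N$ have two gates each, and layer $N+1$ has $W$ gates. All their input cells have coefficient $1$, so all their values are $1$.
- Regard layer $N+1$ as two copies $r,r'$ of each register $r=0,\dots,J+1$. Register $1$ is the program's initial constant, instruction $j$ writes register $j+1$, and the program never uses register $0$.
- Each of the next $J$ layers has $W$ gates and executes one instruction in both copies. It copies a register as $y_ry_{0'}$, adds or subtracts as $y_ry_{0'}\pm y_0y_{t'}$, and multiplies as $y_ry_{t'}$.
- Layer $D-1$ has two gates $p_*,q_*$, which copy the values $Z$ and $1$. Layer $D$ has one gate $g_*$, whose cell has coefficient $1$.

**The Game.** Each gate $g$ gives two agents $g^+,g^-$. For every cell $\{g,p,q\}$ and all signs $\kappa,\alpha,\beta\in\{\pm1\}$, create

$$1+\gamma\kappa\alpha\beta\quad\text{nodes with insiders }g^\kappa,\ p^\alpha,\ q^\beta.$$

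Insiders have prior $a$. Whatever $\gamma$ is, each of the six agents is an insider at exactly four of the cell's eight nodes.

An agent who is an insider at $d_k$ nodes has budget $ad_k$, except that the two $+$ agents of layer $0$ have budget $\frac{41}{40}ad_k$. This plain game has polynomial size even in unary.

To describe its equilibrium, let $T(\Lambda)$ be the positive root of $\Lambda T^2-2T-(1-3a)=0$, and put

$$F(\lambda,\nu)=T-\lambda T^2,\qquad T=T(\lambda+\nu).$$

Let $\lambda^0=(1+a)/(1+3a)^2$ and $\rho=a/4$. Then $T(3\lambda^0)=1+3a$ and $F(\lambda^0,2\lambda^0)=2a$.

At $a=0$ and $\Lambda=3$ we have $T=1$, $T'=-1/4$ and $T''=5/32$. Write partial derivatives as subscripts. On the rectangle $|\lambda-\lambda^0|\le\rho$, $|\nu-2\lambda^0|\le2\rho$, we obtain

$$F_1=-\tfrac34+o(1),\qquad F_2=\tfrac14+o(1),\qquad F_{22}=-\tfrac9{32}+o(1),\tag{1}$$

and all derivatives of order at most three are $O(1)$.

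**Lemma 3.1.** *At equilibrium, $|\lambda_k-\lambda^0|\le\rho$ for all $k$, and exactly the insiders bid. An insider $k$ has mass $F(\lambda_k,\nu)$, where $\nu$ is the sum of the multipliers of the node's other two insiders.*

*Proof.* Take any multipliers in this box and assign the stated masses. If the insiders' multipliers at a node sum to $\Lambda$, their masses sum to $3T-\Lambda T^2=T-(1-3a)$. So the node's total mass is $T=T(\Lambda)$, and each insider has $h=\lambda_k$.

By (1), $|F-2a|\le2\rho$, so the insiders' bids $F-a$ are positive. An outsider $k$ has $T-\lambda_kT^2\le2a+2\rho+2\rho T^2<4a$, so its marginal $h$ is below $\lambda_k$.

It remains to exhaust the budgets. Agent $k$ does so when the average of $F-2a$ over its nodes is $0$, or $\rho/10$ for the two exceptional agents. By (1), each term is at most $-\rho/5$ on the face $\lambda_k=\lambda^0+\rho$, and at least $\rho/5$ on the opposite face. Poincaré–Miranda gives a solution, which is the equilibrium by Lemmas 2.1 and 2.2. □

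Define the *signal* of gate $g$ as $\xi_g=(\lambda_{g^-}-\lambda_{g^+})/2$. For any smooth $H$, and with any gate of a cell in the role of $g$,

$$\sum_{\kappa,\alpha,\beta}\kappa(1+\gamma\kappa\alpha\beta)\,H(\lambda_{g^\kappa},\lambda_{p^\alpha}+\lambda_{q^\beta})
=8\big(-\xi_g\overline{H_1}+\gamma\,\xi_p\xi_q\overline{H_{22}}\big).\tag{2}$$

The bars denote averages over points in the convex hull of the eight arguments. Indeed, the terms weighted by $\kappa$ form four first differences, and those weighted by $\gamma\alpha\beta$ form two mixed second differences. Writing each difference as an integral gives (2), with no remainder.

**Lemma 3.2.** *For some $\sigma>0$, we have $\xi_{p_*}=\sigma(Z+o(1))$ and $\xi_{q_*}=\sigma(1+o(1))$.*

*Proof.* Outside layer $0$, agents $g^+$ and $g^-$ spend the same amount. Summing (2) with $H=F$ over the cells containing $g$ gives

$$\xi_g=\sum_{C=\{g,p,q\}}\chi_{g,C}\,\gamma_C\,\xi_p\xi_q,\qquad
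\chi_{g,C}=\frac{(\overline{F_{22}})_C}{\sum_{C'\ni g}(\overline{F_1})_{C'}}.\tag{3}$$

The sum covers both the input cells of $g$ and the cells through which $g$ feeds the next layer. By (1), the $\chi_{g,C}$ are positive and sum to $3/8+o(1)<1/2$.

*Step 1: signals are tiny.* Let $X_\ell\le\rho$ be the largest $|\xi_g|$ in layer $\ell$, with $X_{D+1}=0$. Equation (3) gives $X_\ell\le\frac12\max\{X_{\ell-1}^2,X_\ell X_{\ell+1}\}$. Hence $X_\ell\le X_{\ell-1}^2$, and
$$\tau:=X_N\le2^{-2^N}.$$

*Step 2: $\tau>0$.* Swapping the two gates of any layer $\ell\le N$ is a symmetry of the game. By uniqueness, these gates have the same multipliers, and so a common signal $\xi_{(\ell)}$.

If $\xi_{(0)}=0$, then (2) makes the $+$ and $-$ agents of layer $0$ spend equally, contrary to their budgets. If $\xi_{(\ell)}=0$ with $1\le\ell\le N$, then (3) reduces to $0=\chi\,\xi_{(\ell-1)}^2$. By induction, none of these signals vanishes.

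*Step 3: multipliers within a layer nearly coincide.* Let $\Delta_\ell$ be the largest difference between two multipliers in layer $\ell$, and let $\Delta=\max_{\ell\ge N}\Delta_\ell$. Step 2 gives $\Delta_N=2\tau$.

Fix $\ell>N$, and take the agents with the largest and smallest multipliers in that layer. They have equal budgets. They have equally many nodes whose other insiders are both in layer $\ell-1$, and equally many whose other insiders are in layers $\ell$ and $\ell+1$. This is why we included cells with $\gamma=0$.

Match their nodes by type. Matched values of $\nu$ differ by at most $2\Delta$, so subtracting the budget equations gives
$$0\le-(\tfrac34-o(1))\Delta_\ell+(\tfrac14+o(1))\,2\Delta.$$
Thus $\Delta_\ell\le0.7\Delta$ for every $\ell>N$, which forces $\Delta=2\tau$.

*Step 4: signals evaluate the circuit.* Fix one multiplier $\bar\lambda_\ell$ from each layer. For a gate in layer $\ell>N$, Step 3 puts every point used in the averages in (3) within $O(\tau)$ of $(\bar\lambda_\ell,2\bar\lambda_{\ell-1})$ or $(\bar\lambda_\ell,\bar\lambda_\ell+\bar\lambda_{\ell+1})$, according to the type of cell. The number of cells of each type depends only on $\ell$. Hence all input cells of layer $\ell$ have $\chi_{g,C}=\chi_\ell(1+O(\tau))$ for a single number $\chi_\ell>0$. The remaining cells contribute at most $X_\ell X_{\ell+1}\le\tau X_\ell$ in absolute value.

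Set $\sigma_N=\tau$ and $\sigma_\ell=\chi_\ell\sigma_{\ell-1}^2$. Put $\hat y_g=\xi_g/\sigma_\ell$ in layers $\ell>N$. Put $\hat y_g=1$ in layer $N$, whose two signals have product $\tau^2$. With $Y_\ell$ the largest $|\hat y_g|$ in layer $\ell$, equation (3) becomes

$$\hat y_g=\sum_{\text{input cells}}\gamma\,\hat y_p\hat y_q\,(1+O(\tau))+O(\tau Y_\ell).$$

There are at most $W^2/2$ terms, so $Y_\ell\le W^2Y_{\ell-1}^2$. The true values obey the same recurrence bound. Therefore all $|\hat y_g|$ and $|y_g|$ are at most $U=W^{2^{J+4}}$.

The largest error $e_\ell=\max|\hat y_g-y_g|$ in layer $\ell$ satisfies $e_N=0$ and
$$e_\ell\le W^2Ue_{\ell-1}+O(\tau W^2U^2).$$
So $e_{D-1}=O\big(\tau(W^2U)^{J+4}\big)$. This is $o(1)$, because $\log_2(1/\tau)\ge4^J$ while $\log_2\big((W^2U)^{J+4}\big)=O(2^JJ\log J)$. Take $\sigma=\sigma_{D-1}$. □

For the upper bound we need the linear complementarity problem $\mathrm{LCP}(M,q)$: find $z\ge0$ with $w=Mz+q\ge0$ and $z^Tw=0$. If $z^TMz\ge\eta\|z\|^2$ for all $z$, with $\eta>0$, it has a unique solution. Solutions for $q$ and $q'$ satisfy $(z-z')^T(w-w')\le0$, and hence

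$$\|z-z'\|\le\|q-q'\|/\eta.\tag{4}$$

The next lemma uses the variable-fixing idea of Tardos (1986).

**Lemma 3.3.** *Let $M$ be a $d\times d$ matrix with $\|M\|\le2^r$ and $z^TMz\ge2^{-r}\|z\|^2$ for all $z$. Given $r$, we can solve $\mathrm{LCP}(M,q)$ exactly with $\operatorname{poly}(d,r)$ arithmetic operations and comparisons.*

*Proof.* If $q=0$, return $0$. Otherwise scale so that $\|q\|_\infty=1$. Since $q=w-Mz$, some coordinate of $z$ or $w$ is at least $1/(1+d2^r)$.

Round the data to $\operatorname{poly}(d,r)$ bits by bisection, obtaining $\tilde M,\tilde q$. Solve the rounded problem by minimizing the convex quadratic $z^T(\tilde Mz+\tilde q)$ under its linear constraints. The solution $\tilde z$ has norm $O(2^r\sqrt d)$ by (4), and it also solves $\mathrm{LCP}(M,\tilde q+(\tilde M-M)\tilde z)$. By (4) again, it is accurate enough to identify an index $j$ with $w_j>0$ or with $z_j>0$.

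In the first case set $z_j=0$. In the second, eliminate $z_j$ using $w_j=0$. The other coordinates solve a smaller LCP, and we recurse. Every matrix encountered is a Schur complement of a principal submatrix of $M$. It therefore keeps the lower bound $2^{-r}$ and has norm at most $2^r+2^{3r}$. □

*Proof (of Theorem 1.1).*

**Hardness of LEAD.** Let $s_{\rm out}=o(1)$ be the outsiders' common prior, and put
$$G(\lambda,\nu)=\frac{F-s_{\rm out}}{T}=1-\lambda T-\frac{s_{\rm out}}T.$$
Then $nu_k$ is the sum of $G$ over the nodes where $k$ is an insider, plus a term $\sum_is_{\rm out}/T_i$ common to all agents. We have $G_1=-\frac34+o(1)$ and $G_{22}=-\frac5{32}+o(1)$.

Gate $g_*$ lies in one cell, so (3) gives $\xi_{g_*}=(\frac38+o(1))\xi_{p_*}\xi_{q_*}$. By (2),

$$n(u_{g_*^+}-u_{g_*^-})=8\big(\tfrac9{32}-\tfrac5{32}+o(1)\big)\,\xi_{p_*}\xi_{q_*}.$$

By Lemma 3.2, this has the sign of $Z$.

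**Hardness of TARGET.** Agent $k=g_*^+$ has budget $4a$. It bids on two nodes shared with $p_*^-,q_*^-$ and on two shared with $p_*^+,q_*^+$. Let $i$ be one of the former. The value of $\nu$ there exceeds its value at the latter nodes by $2(\xi_{p_*}+\xi_{q_*})$, which has the sign of $Z$ because $|Z|\ge2$. Since $F_2>0$ and the four masses average $2a$, we have $x^*_{i,k}>2a$ exactly when $Z>0$.

Now modify the game. Raise $s_{i,k}$ to $2a$ and lower the other two insiders' priors at $i$ to $a/2$. Adjust these three budgets so that each agent's total available mass is unchanged. In terms of masses, only three lower bounds have changed.

If $Z>0$, the old equilibrium masses still satisfy Lemma 2.1, so $k$ bids on $i$ in the modified game.

Conversely, suppose $k$ bids on $i$ in the modified equilibrium. Consider the relaxed game in which the three lower bounds are $a,a/2,a/2$. Both the old and the modified equilibrium masses satisfy Lemma 2.1 for this game. By Lemma 2.2 they coincide, so $x^*_{i,k}>2a$ and $Z>0$.

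**Upper bound.** Consider any game with $n\ge2$, the case $n=1$ being trivial. Write "poly" for a polynomial in the input length. By the ellipsoid method and Lemma 2.2, we can approximate $\mathbf b^*$ within any distance $2^{-\rm poly}$. In particular, we can find for each $k$ a node $i_k$ with $b^*_{i_k,k}\ge B_k/(2n)$.

Eliminate these bids using the budget equations, and let $z$ collect the others. With $\Psi_{i,k}(z)=\psi_{i_k,k}-\psi_{i,k}$, Lemma 2.1 gives
$$z^*\ge0,\qquad\Psi(z^*)\ge0,\qquad (z^*)^T\Psi(z^*)=0.$$

A change $\zeta$ in $z$ induces a change $\delta$ in the bids with $\|\delta\|\ge\|\zeta\|$. At any feasible profile, differentiation gives

$$\zeta^T\Psi'(z)\zeta=\sum_{i,k}\frac{v_i}{T_i^3}\Big[x_{i,k}\Big(\sum_{\ell\ne k}\delta_{i,\ell}\Big)^2+(T_i-x_{i,k})\,\delta_{i,k}^2\Big]\ge\mu\|\zeta\|^2.$$

Apply the Newton method of Josephy (1979). With $M=\Psi'(z^t)$, let $z^{t+1}$ solve $\mathrm{LCP}(M,\Psi(z^t)-Mz^t)$, using Lemma 3.3. Since $z^*$ solves $\mathrm{LCP}(M,\Psi(z^*)-Mz^*)$, inequality (4) and Taylor's theorem give
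$$\|z^{t+1}-z^*\|\le C\|z^t-z^*\|^2,\qquad 1\le C\le2^{\rm poly}.$$
Start from a nonnegative point within $\min\{1/(2C),\min_kB_k/(2n^2)\}$ of $z^*$. All iterates are then feasible, and $\|z^t-z^*\|\le2^{-2^t}$.

Let $\omega$ be $b^*_{i,k}$ or $u_1(\mathbf b^*)-u_2(\mathbf b^*)$. After adding variables for the $1/T_i$, Lemma 2.1 defines $\omega$ uniquely by an existential formula of polynomial size and bounded degree. By quantifier elimination, $\omega$ is a root of a nonzero integer polynomial with coefficient length $2^{\rm poly}$. So either $\omega=0$ or $|\omega|\ge2^{-2^{\rm poly}}$. Polynomially many Newton steps determine its sign, and both problems lie in $\mathrm P^{\mathrm{PosSLP}}$. □

### Approximate Equilibria

*Proof (of Theorem 1.3(a)).* We reduce from evaluating a monotone Boolean circuit of fan-in two, which is P-complete (Goldschlager 1977). Add eight unused true inputs. Number all gates $1,\dots,N$ in topological order, with the output last. Each gate becomes a node.

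An AND gate with predecessors $p,q$ has one *term*, $\{p,q\}$. An OR gate has two terms, $\{p\}$ and $\{q\}$. A true input has the empty term, and a false input has none. Each term becomes an agent.

Put $t_g=\eta^g$, where $\eta$ is the largest power of two not exceeding $1/(100K)$. An agent of gate $g$ has budget $t_g$. It is an insider at $g$ with prior $a$, and at each $p$ in its term with prior $a-t_p/2$.

Let each agent spend everything on the earliest false gate in its term, or on its own gate if there is none. A true gate $g$ then receives between $t_g$ and $3t_g$. A false gate $g$ receives at most $Kt_{g+1}\le t_g/100$.

By Lemma 2.3, this profile is an equilibrium if, for every $\theta\in[3/4,1]$, each agent's chosen node minimizes the cost $x-a+\theta(T-1)$. For an agent of gate $g$, the costs are:

| Node | Cost |
|---|---|
| False $p$ in its term | between $-t_p/2$ and $-t_p/4$ |
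| Its own gate $g$ | between $0$ and $4t_g$ |
| True $p$ in its term | at least $t_p/4>4t_g$ |
| Any other node | at least $3a>4t_g$ |

Also, $-t_p/4<-t_q/2$ when $p<q$. So the profile is the equilibrium.

Each agent of the output gate bids $0$ or $t_N$ on node $N$, and one of them bids $t_N$ exactly when the circuit is true. By Lemma 2.2, any $\varepsilon$-equilibrium with $\varepsilon\le\mu t_N^2/9$ determines these bids within $t_N/3$. The game and such an $\varepsilon$ can be written in logarithmic space. □

**Definition 3.1.** After $t$ rounds, agent $k$'s *record* at node $i$ is $(v_i,s_{i,k},b^1_{i,k},T^1_i,\dots,b^t_{i,k},T^t_i)$. A *label-free rule* is a map, shared by all agents, from a budget and a list of $n$ records to feasible bids. Permuting the records must permute the bids in the same way.

The rule may be tailored to the game and may use unlimited computation. Records determine the agent's past payoff functions. Thus, from uniform initial bids and with common parameters, the definition covers multiplicative weights, projected gradient, their optimistic and momentum variants, best response, and fictitious play.

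*Proof (of Theorem 1.3(b)).* Let $L\ge50$, $m=4L^2$ and $\phi=1/(8L)$. Place a group of $m$ agents at each integer $j\in[-L,L]$, and a node at each half-integer in that interval. Thus $n=2L$ and $K=m(2L+1)\le27L^3$. The insiders of a node are its two neighboring groups, with prior $a$. Budgets are $2a$, except that agents in group $\pm L$ have budget $a(1\mp\phi)$.

*The equilibrium leans right.* Let each agent of group $j$ bid $a(1\pm\phi_j)$ on node $j\pm\frac12$, where that node exists. Take $\phi_{\pm L}=\phi$, and restrict the other parameters to the box
$$\tfrac\phi2\,(1+j^2/L^2)\le\phi_j\le\phi.$$
For $|j|<L$, Lemma 2.3 shows that the left marginal minus the right marginal has the sign of

$$2a\phi_j+\theta\big(T_{j+1/2}-T_{j-1/2}\big)=a\big[2\phi_j+\theta m(2\phi_j-\phi_{j-1}-\phi_{j+1})\big].$$

This is positive on the upper face for $\phi_j$. On the lower face it is at most $a[2\phi-\frac34m\phi/L^2]<0$. Poincaré–Miranda gives a point where all these differences vanish.

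There, adjacent totals differ by at most $3a\phi$, so any two totals differ by less than $a$. Insider masses are at most $3a$ and outsider masses are at least $4a$. By Lemma 2.3 no outsider wants to bid, so this is the equilibrium.

Each agent of group $0$ thus bids at least $a\phi$ more on node $\frac12$ than on node $-\frac12$. Here $\mu\ge a/(7L)$. By Lemma 2.2, any profile in which these agents bid equally on the two nodes has

$$\operatorname{gap}\ge\mu m\frac{(a\phi)^2}2\ge\frac{a^3}{224L}>K^{-4}.\tag{5}$$

*Learning is slow to tell right from left.* For an integer $r$, call a node or group *$r$-inner* if its position lies in $[-r,r]$. Call an array indexed by node–agent pairs *$r$-uniform* if it agrees on $(i,k)$ and $(i',k')$ whenever all of the following hold:

- the two nodes are equal or both $r$-inner;
- the two agents' groups are equal or both $r$-inner;
- $s_{i,k}=s_{i',k'}$.

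The initial records are $L$-uniform. Suppose the records are $r$-uniform, with $2\le r\le L$.

Agents of $(r-1)$-inner groups have equal budgets and are insiders at exactly two nodes, both $r$-inner. They therefore hold the same multiset of records. Agents in any one group also have equal budgets and records. A label-free bid depends only on the budget, this multiset, and the record at the node in question. So the next bids are $(r-1)$-uniform.

Each $(r-1)$-inner node has exactly $2m$ insiders, all in $(r-1)$-inner groups. These nodes therefore receive equal totals, and the new records are $(r-1)$-uniform.

Hence in rounds $1,\dots,L-1$, the agents of group $0$ bid equally on nodes $\pm\frac12$. The same holds in every weighted average of these rounds. Now apply (5) and $L\ge K^{1/3}/3$. □

## 4 Case Study: Two Agents

With two agents there are only two multipliers. The exact problem then comes down to adding square roots.

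*Proof (of Theorem 1.2).*

**Hardness.** Let $\Sigma=\sum_{j=1}^t\pm\sqrt{r_j}$. Put $Q=1000\max_jr_j$ and $q_j=\lfloor Q/\sqrt{r_j}\rfloor$. Write each root as $(q_j+1)\sqrt{r_j}-q_j\sqrt{r_j}$, where both terms lie within $Q/1000$ of $Q$. Scaling and grouping by sign gives

$$0.9\,\Sigma/Q=S_2-S_1,\qquad S_k=\sum_{i\in V_k}\sqrt{\pi_i}.$$

Here $V_1,V_2$ are disjoint sets of size $t$, each $\pi_i$ is rational, and $|\sqrt{\pi_i}-0.9|\le0.001$.

Form a plain game on $V_1\cup V_2$ with both budgets equal to $t/10$. A node $i\in V_k$ has prior $\pi_i$ in the rival of $k$. Let agent $k$ bid only on $V_k$, so that
$$T_i=1.1\,t\sqrt{\pi_i}/S_k\in[1.09,1.11].$$
This exhausts its budget. Its marginal $h$ on $V_k$ is the constant $(S_k/(1.1t))^2>0.6$. On the other nodes it is $(T_i-\pi_i)/T_i^2<0.3$. So this is the equilibrium.

The rival's beliefs on $V_k$ sum to $\sum_{i\in V_k}\pi_i/T_i=S_k^2/(1.1t)$. Therefore $n(u_1-u_2)=2(S_2^2-S_1^2)/(1.1t)$, which has the sign of $\Sigma$.

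**Upper bound.** Consider any two-agent game, and write $\bar k$ for the rival of $k$. Given positive multipliers, the conditions of Lemma 2.1 at node $i$ say that $x_{i,k}=\max\{s_{i,k},\,T_i-\lambda_kT_i^2/v_i\}$. Summing and dividing by $T_i$ gives
$$1=\sum_k\max\{s_{i,k}/T_i,\ 1-\lambda_kT_i/v_i\}.$$
The right side strictly decreases in $T_i$, so the multipliers determine the bids. Put $\Lambda=\lambda_1+\lambda_2$. Using $\psi_{i,1}+\psi_{i,2}=v_i/T_i$, we obtain three mutually exclusive cases.

- Nobody bids if $v_is_{i,\bar k}\le\lambda_k$ for both $k$.
- Only $k$ bids if $v_is_{i,\bar k}>\lambda_k$ and $v_i\lambda_k\le s_{i,\bar k}\Lambda^2$. Then $T_i=\sqrt{v_is_{i,\bar k}/\lambda_k}$.
- Both bid if $v_i\lambda_k>s_{i,\bar k}\Lambda^2$ for both $k$. Then $x_{i,\bar k}=v_i\lambda_k/\Lambda^2$.

Who bids where thus depends on the signs of $4n$ polynomials of degree at most two in $(\lambda_1,\lambda_2)$. List their realizable sign patterns in polynomial time.

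For each pattern, let $S_k$ be the sum of $\sqrt{v_is_{i,\bar k}}$ over the nodes where only $k$ bids. Total spending and payoffs are rational functions of bounded degree in $S_1,S_2,\sqrt{\lambda_1},\sqrt{\lambda_2}$, with rational coefficients.

Now ask whether some positive multipliers realize the pattern, exhaust both budgets, and give a yes answer to LEAD or TARGET. This is an existential formula of bounded degree, with quantified variables $\sqrt{\lambda_1},\sqrt{\lambda_2}$ and free variables $S_1,S_2$. Quantifier elimination reduces it to polynomially many sign tests of bounded-degree polynomials in $S_1,S_2$. Each expands into a signed sum of polynomially many square roots of rationals. After clearing denominators, two SSR queries determine its sign. □

## 5 Conclusions & Future Research

The polynomial-time guarantee of Christia et al. extends to deciding TARGET and LEAD if and only if PosSLP is in P. For two agents, it extends to LEAD if and only if SSR is in P. High-accuracy approximation has no NC algorithm unless $\mathrm P=\mathrm{NC}$. No label-free rule converges in $\operatorname{polylog}(nK/\varepsilon)$ rounds on all games.

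We do not know whether the exponent $1/3$ in Theorem 1.3(b) is optimal. Theorem 1.3(a) uses exponentially small budgets and errors, so the parallel complexity at inverse-polynomial accuracy remains open. So does the exact complexity for a fixed number $K\ge3$ of agents.

## Broader Impact

These are worst-case results and provide no new means of influencing people. The instances behind Theorem 1.1 have doubly exponentially small margins, so they do not undermine approximate solvers in practice. They do show that a solver's reported leader or target list needs a margin before it can be trusted.
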